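\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
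\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Global Optimality of Wide Recurrent Neural Networks Trained Online in the Feature-Learning Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a wide recurrent neural network (RNN), trained online on a single stationary data sequence, reaches the Bayes risk for predicting the output from the entire history of the inputs. The network has a full i.i.d.\ Gaussian recurrent matrix. All of its layers are trained at the feature-learning scale by one-step truncated backpropagation, with gradient clipping and an arbitrarily weak decay of the hidden weights towards their initial values. We do not assume that the data mix, that the recurrence is stable, or that the parameters converge. In particular, the log-loss of next-symbol prediction tends to the entropy rate of every stationary source. The result holds at every gain when the number of steps is $o(N)$, where $N$ is the width. It holds with no relation between step size and width if the initial gain is small, or if the state is reset at long intervals. The proof shows that the memory states stay near a subspace on which the recurrent matrix acts as an independent Gaussian matrix. It then constructs groups of hidden units whose record of the past cannot be erased by training. When the recurrence is contractive, we also derive the limit of the training dynamics, a nonlinear ordinary differential equation in a Hilbert space coupled with a fixed point equation, and prove that its time-averaged loss tends to the Bayes risk.
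\end{abstract}

\tableofcontents

\section{Introduction}

A recurrent neural network (RNN) reads a data sequence one element at a time and keeps a summary of it in a hidden layer, also called the memory layer. In online training, the parameters change after every observation. The network therefore has to learn what to remember, and how to predict from it, on one run of dependent data. The basic question is whether this procedure does as well as the best predictor that sees all past inputs. We answer this question for wide networks.

Lam, Sirignano and Spiliopoulos \cite{LSS} developed a wide-network analysis of online training. They consider the Elman network \cite{Elman}
\begin{equation}\label{eq:elman}
S^i_k=\sigma\Big(W^i\cdot X_k+\frac1{N^{\beta_1}}\sum_{j=1}^N B^{ij}S^j_{k-1}\Big),\qquad
\hat Y_k=\frac1{N^{\beta_2}}\sum_{i=1}^N C^iS^i_k,
\end{equation}
trained by truncated backpropagation through time (tBPTT) \cite{WP} with truncation length one. They take $\beta_1=1$, $1/2<\beta_2<1$ and a rank-one matrix $B^{ij}=B^j$, and they assume that the data and the memory layer are contractive. They prove convergence to a linear kernel equation, along which the loss does not increase. The value to which the loss decreases is not identified. They pose the full matrix and the range $1/2\le\beta_1<1$ as open problems, and conjecture that the contraction assumption can be weakened.

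We study a full i.i.d.\ Gaussian matrix with the usual normalisation $\beta_1=1/2$, together with $\beta_2=1$ and the maximal-update learning rates of \cite{YH}. This setting presents three difficulties.
\begin{itemize}
\item The hidden units move by order one during training, so the network cannot be linearised around its initialisation.
\item The truncated gradient is not the gradient of the loss. There is no evident Lyapunov function, and the parameters need not converge.
\item The memory layer need not forget its initial state. At large gain it is expected to be chaotic \cite{SCS,MSS}, and at any gain training may create strong feedback. The state may then fail to be a function of the input history.
\end{itemize}

Our main result, Theorem \ref{thm:regret}, is that the network nevertheless predicts as well as any continuous function of finitely many past inputs, on every bounded data sequence. For stationary data it reaches the Bayes risk (Corollary \ref{cor:bayes}). Under a contraction condition we also identify the feature-learning limit equation (Theorem \ref{thm:limit}) and prove its global optimality (Theorem \ref{thm:limitopt}).

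The closest optimality result is due to Agazzi, Lu and Mukherjee \cite{ALM}, who extend the feedforward theory of \cite{CB,PN} to RNNs in a mean-field scaling. They treat offline gradient flow with a fixed unrolling length and truncated recurrent weights, and show that \emph{if} the flow converges then its limit is optimal. Their condition on the initialisation excludes i.i.d.\ weights, as they point out. Kernel-regime results for sequences of fixed length include \cite{ALS,RNTK,CE}. For online training at fixed width, convergence is known locally \cite{MO}, and to stationary points under a contraction assumption \cite{LSS2}. Universality theorems for echo state networks \cite{GO,GGO} concern a fixed, stable memory layer. Toyoizumi and Abbott \cite{TA} predicted by a mean-field calculation that a linear readout can recover past inputs from an untrained chaotic network. Specially designed predictors that are optimal for all stationary ergodic data are classical \cite{Algoet}. We know of no earlier proof of this property for a gradient-trained RNN in the feature-learning regime.

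The proof has two main steps. First, one-step tBPTT never multiplies by the transpose of the recurrent matrix. Gaussian conditioning \cite{Bolt,BM,LW} therefore describes the action of the initial matrix on all visited states at once, whether or not the trajectory is stable. Second, suppose that a linear readout $u$ recovers some function of the past from $S_{k-1}$. A small but positive fraction of the units have an initial row with a very large component along $u$. For these units, that function dominates both the rest of the recurrent input and everything added by training. They act as the steep sigmoids of classical approximation theory \cite{Cyb}, and they pass the information on to $S_k$. Induction gives one readout that is accurate throughout training. The regret bound for online gradient descent \cite{Zin} then shows that the trained readout does at least as well.

The results are qualitative, and they concern the truncation length one used in \cite{LSS}. Remark \ref{rem:scope} states what remains open.

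Section \ref{S:model} describes the data, the network and the algorithm. Section \ref{S:results} states the results. Section \ref{S:memory} analyses the memory layer, Section \ref{S:opt} proves global optimality, and Section \ref{S:limit} treats the limit equation. Appendix \ref{A:bounds} contains the a-priori bounds on the parameters, and Appendix \ref{A:frames} contains the Gaussian conditioning argument.

\section{Assumptions, Data, and Model Architecture}\label{S:model}

We write $|\cdot|$ for the Euclidean norm and $\Ball$ for the closed unit ball of $\R^d$. For vectors indexed by the hidden units we use
\[
\ip uv=\frac1N\sum_{i=1}^Nu^iv^i,\qquad \|u\|^2=\frac1N\sum_{i=1}^N|u^i|^2 .
\]
The entries $u^i$ may lie in $\R^m$, in which case $\ip uv\in\R^m$ for $v\in\R^N$. Scalar functions and products act on vectors entry by entry.

\subsection{Data and loss}

The data form a sequence $(X_k,Y_k)_{k\in\mathbb Z}$, of which the network sees the part with $k\ge1$. The input history at time $k$ is $\bX_k=(X_k,X_{k-1},\dots)$.

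\begin{assumption}[Data and loss]\label{as:data}
\leavevmode
\begin{enumerate}
\item The inputs lie in $\Ball$ and the outputs lie in a compact set $\cY\subset\R^m$. The data are deterministic, or random and independent of the initialisation.
\item The loss $\ell:\R^m\times\cY\to[0,\infty)$ is continuous, and is convex and differentiable in its first argument. Its gradient $\nabla\ell$ in that argument satisfies $|\nabla\ell|\le2$ and is $1$-Lipschitz in each argument.
\end{enumerate}
\end{assumption}

\begin{example}[Cross-entropy]\label{ex:ce}
Let $\cY$ be the standard basis of $\R^m$ and let $\ell(\hat y,y)=\log\sum_je^{\hat y_j}-\hat y\cdot y$.
\end{example}

\begin{example}[Square loss with clipped output]\label{ex:sq}
Let $\cY$ be the unit ball, let $\Pi$ be the projection onto it, and let $\ell(\hat y,y)=\frac12|\hat y-y|^2-\frac12(|\hat y|-1)_+^2$. Then $\nabla\ell=\Pi\hat y-y$ is a clipped residual of the kind used in \cite{LSS}. Since $(\hat y-\Pi\hat y)\cdot(\Pi\hat y-y)\ge0$, we have $\ell(\hat y,y)\ge\frac12|\Pi\hat y-y|^2$, with equality when $|\hat y|\le1$.
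\end{example}

For stationary data, the \emph{Bayes risk} is
\[
\ell^*=\inf_f\E\,\ell(f(\bX_0),Y_0),
\]
where the infimum is over all measurable $\R^m$-valued functions of the infinite input history.

\subsection{Recurrent Neural Network}

\begin{assumption}[Activation function]\label{as:sigma}
The function $\sigma$ is $C^2$, with $|\sigma|,|\sigma'|,|\sigma''|\le1$. It has limits $\sigma_\pm$ at $\pm\infty$, and $\sigma_+\ne\sigma_-$.
\end{assumption}

Both $\tanh$ and the logistic sigmoid satisfy this assumption.

\begin{assumption}[Initialisation]\label{as:init}
The matrix $G\in\R^{N\times N}$ has $\mathcal N(0,1/N)$ entries. The weights $W^i\in\R^d$, $b^i\in\R$ and $c^i\in\R^m$ have $\mathcal N(0,1)$ entries. All entries are independent. The gain $g>0$ is fixed.
\end{assumption}

We allow the state to be reset every $L$ steps, where $L\in\mathbb N\cup\{\infty\}$ is fixed. The main case is $L=\infty$, in which there are no resets. Define the age of the state by $a_k=1+((k-1)\bmod L)$, with $a_k=k$ when $L=\infty$. Put $\bar S_{k-1}=S_{k-1}$ if $a_k>1$, and $\bar S_{k-1}=0$ if $a_k=1$. For $k\ge1$ the network computes
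\begin{align}
S_k&=\sigma(h_k),\qquad h_k=gG\bar S_{k-1}+WX_k+b+z_k,\label{eq:net}\\
z^i_k&=\ip{B^i_k}{\bar S_{k-1}}+U^i_k\cdot X_k+V^i_k,\label{eq:z}\\
\hat Y_k&=\ip{C_k}{S_k}.\label{eq:out}
\end{align}
This is an Elman network with recurrent weights $gG^{ij}+B_k^{ij}/N$, input weights $W^i+U^i_k$ and biases $b^i+V^i_k$. The trained increments of unit $i$ are collected in $\Theta^i_k=(B^i_k,U^i_k,V^i_k)$. We write $\xi_k=(\bar S_{k-1},X_k,1)$ and use $\ip\cdot\cdot$ on the first component, so that $z^i_k=\Theta^i_k\cdot\xi_k$.

\subsection{Training the RNN parameters}

Fix a clipping level $\Gamma>0$ and a decay rate $\lambda>0$, and let $\psi(x)=\max(-\Gamma,\min(x,\Gamma))$. The network is trained for $K$ steps by Algorithm \ref{alg}, with step size $\eps\le1/\lambda$. Apart from clipping and decay, the updates are rescaled gradients of $\ell(\hat Y_k,Y_k)$ with $\bar S_{k-1}$ held fixed. Clipping of the backpropagated signal \cite{Graves} and decay towards the initial weights \cite{KMV} are both used in practice.

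\begin{algorithm}[ht]
\caption{Online SGD with one-step tBPTT}\label{alg}
\begin{algorithmic}[1]
\State $C_1\gets c$, \quad $\Theta_1\gets0$
\For{$k=1,\dots,K$}
\State compute $h_k$, $S_k$ and $\hat Y_k$ from \eqref{eq:net}--\eqref{eq:out}
\State $r_k\gets\nabla\ell(\hat Y_k,Y_k)$
\ForAll{$i\in\{1,\dots,N\}$}
\State $\delta^i_k\gets\psi(r_k\cdot C^i_k)\,\sigma'(h^i_k)$
\State $C^i_{k+1}\gets C^i_k-\eps S^i_kr_k$
\State $\Theta^i_{k+1}\gets(1-\eps\lambda)\Theta^i_k-\eps\delta^i_k\xi_k$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:apriori}
Let $R=3\Gamma/\lambda$. For all $i$ and $k$,
\begin{equation}\label{eq:sums}
C_k=c-\eps\sum_{j<k}S_jr_j,\qquad
z_k=-\eps\sum_{j<k}(1-\eps\lambda)^{k-1-j}(\xi_j\cdot\xi_k)\,\delta_j ,
\end{equation}
and we have $|C^i_k-c^i|\le2\eps(k-1)$ and $|z^i_k|\le R$.
\end{lemma}

\begin{proof}
See Appendix \ref{A:bounds}.
\end{proof}

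The number $R$ is arbitrary. In particular, the trained feedback is allowed to be much stronger than the initial feedback.

\paragraph{The wide-network limit}
We let $N\to\infty$ with $\eps=\eps_N\to0$ and $K=K_N$, in such a way that the training time $\eps K$ tends to some $T\in(0,\infty]$. We consider two regimes:
\begin{itemize}
\item[(A)] $K/N\to0$, with no condition on $g$, $L$ or $T$;
\item[(B)] $T<\infty$, and either $g<1/2$ or $L<\infty$, with no condition on $K/N$.
\end{itemize}
Regime (A) includes $\eps=N^{-1/2}$ and $K=\lfloor N/\log N\rfloor$, for which $T=\infty$. Regime (B) includes the time scale of \cite{LSS}, namely $\eps=1/N$ and $K=\lfloor NT\rfloor$. Neither regime requires the trained network to be stable.

Assumptions \ref{as:data}, \ref{as:sigma} and \ref{as:init} are in force from now on.

\section{Main Results}\label{S:results}

Section \ref{SS:mem} describes the information held by the memory layer during training. Section \ref{SS:bayes} states global optimality for the finite network. Sections \ref{SS:ode} and \ref{SS:odeopt} concern the limit equation. For a function $f$ on $\Ball^p$ we write $f_k=f(X_k,\dots,X_{k-p+1})$.

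\subsection{The RNN memory layer retains the past}\label{SS:mem}

Every continuous function of the recent inputs can be read linearly from the memory layer. The same readout works at all stages of training, and its norm does not depend on how long training lasts.

\begin{theorem}\label{thm:memory}
Let $f:\Ball^p\to\R^m$ be continuous and let $\eta>0$. There exist $Q=Q(f,\eta,\sigma,g,R)<\infty$ and vectors $u=u_N\in(\R^m)^N$ with $\|u\|\le Q$, which are functions of the initialisation alone, such that in both regimes
\[
\Prob\Big(|\ip u{S_k}-f_k|\le\eta\ \text{ for all }k\le K\text{ with }a_k\ge p\Big)\longrightarrow1 .
\]
The convergence is uniform over deterministic data sequences.
\end{theorem}

\begin{proof}
See Section \ref{S:memory}.
\end{proof}

\subsection{The trained RNN reaches the Bayes risk}\label{SS:bayes}

We use the convention $1/\infty=0$.

\begin{theorem}[Global optimality]\label{thm:regret}
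Let $f:\Ball^p\to\R^m$ be continuous and let $\eta>0$. There is $Q'=Q'(f,\eta,\sigma,g,R)<\infty$ such that in both regimes
\begin{multline*}
\limsup_{N\to\infty}\ \sup_{\mathrm{data}}\ \E\bigg[\frac1K\sum_{k=1}^K\big(\ell(\hat Y_k,Y_k)-\ell(f_k,Y_k)\big)\bigg]_+\\
\le\eta+Q'\Big(\frac1T+\frac1L\Big).
\end{multline*}
The supremum is over all deterministic data sequences. In particular, the left side is zero in regime (A) with $T=L=\infty$.
\end{theorem}

\begin{corollary}[Bayes risk]\label{cor:bayes}
Let the data be stationary. For every $\eta>0$ there is $Q'<\infty$, independent of $T$, $L$ and the sequences $\eps_N,K_N$, such that in both regimes
\begin{equation}\label{eq:bayes}
\limsup_{N\to\infty}\frac1K\sum_{k=1}^K\E\,\ell(\hat Y_k,Y_k)\le\ell^*+\eta+Q'\Big(\frac1T+\frac1L\Big).
\end{equation}
In regime (A) with $T=L=\infty$, the left side is at most $\ell^*$ for all $g,\Gamma,\lambda>0$, and the following hold.
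\begin{enumerate}
\item In Example \ref{ex:ce} with $X_k=Y_{k-1}$, the expected average loss converges to the entropy rate $H(Y_0\mid Y_{-1},Y_{-2},\dots)$.
\item In Example \ref{ex:sq}, let $\pi_k=\E[Y_k\mid\bX_k]$ be the optimal filter. Then
\[
\limsup_{N\to\infty}\frac1K\sum_{k=1}^K\E|\Pi\hat Y_k-Y_k|^2\le\E|\pi_0-Y_0|^2 .
\]
If also $\E[Y_k\mid\bX_k,(Y_j)_{j<k}]=\pi_k$, then $\frac1K\sum_k\E|\Pi\hat Y_k-\pi_k|^2\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Section \ref{S:opt} for both statements.
\end{proof}

\begin{remark}[Clipping and decay can vanish in the limit]
Consider regime (A) with $T=L=\infty$. Let $f^{(1)},f^{(2)},\dots$ be a list containing a dense subset of $C(\Ball^p;\R^m)$ for every $p$. By Theorem \ref{thm:regret} there are $N_1<N_2<\cdots$ such that, for $\Gamma=j$, $\lambda=1/j$ and $N\ge N_j$, the expected average regret against each of $f^{(1)},\dots,f^{(j)}$ is at most $1/j$. Use these parameters for $N_j\le N<N_{j+1}$. This gives $\Gamma_N\to\infty$ and $\lambda_N\to0$, chosen independently of the data, for which the Bayes risk is still reached.
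\end{remark}

\begin{remark}[Other rules for the hidden weights]
In regime (A) the proofs use only two facts about the hidden updates: $|z^i_k|\le R$, and $z_k$ is a measurable function of the data, $(W,b,c)$ and $GS_1,\dots,GS_{k-1}$. The results therefore remain true if clipping and decay are replaced by projection of each $\Theta^i$ onto a ball of any fixed radius. They also hold for $z_k=0$, which is an echo state network of arbitrary gain.
\end{remark}

\begin{remark}[Scope]\label{rem:scope}
The proof loses an exponential for each step of memory, so $Q$ is very large. We make no claim of efficiency, and no claim that feature learning accelerates training. No method has a rate that is uniform over stationary sources \cite{Shields}. Three cases remain open: truncation lengths above one; training with no control on the displacement of the hidden weights; and $g\ge1/2$ without resets when $K$ is of order $N$ or larger.
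\end{remark}

\subsection{Limit dynamics of the RNN outputs}\label{SS:ode}

In the limit, a vector of hidden units becomes a random variable and $G$ becomes an operator, as in \cite{YL,Op}. Let $\Omega$ be the probability space generated by independent standard Gaussians $W\in\R^d$, $b\in\R$, $c\in\R^m$ and $\zeta_1,\zeta_2,\ldots\in\R$. Let $\sH=L^2(\Omega)$, with inner product $\ip\cdot\cdot$. Let $\cG:\sH\to\sH$ be the linear isometry that sends a fixed orthonormal basis to $(\zeta_l)_{l\ge1}$. The variables $\cG v$, $v\in\sH$, are jointly centred Gaussian with covariance $\ip v{v'}$, and they are independent of $(W,b,c)$.

A parameter is a pair $\theta=(C,\Theta)$, where $C\in\sH^m$ and $\Theta=(B,U,V)$ is a Hilbert--Schmidt operator from $\sH\times\R^d\times\R$ to $\sH$. For a history $\bx=(x_0,x_{-1},\dots)$ with entries in $\Ball$, let $\bx^-=(x_{-1},x_{-2},\dots)$. The memory state is the solution of the fixed point equation
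\begin{equation}\label{eq:fixed}
\begin{aligned}
S_\theta(\bx)&=\sigma(h_\theta(\bx)),\qquad \xi_\theta(\bx)=(S_\theta(\bx^-),x_0,1),\\
h_\theta(\bx)&=g\,\cG S_\theta(\bx^-)+W\cdot x_0+b+\Theta\xi_\theta(\bx).
\end{aligned}
\end{equation}
For a path $\theta_t=(C_t,\Theta_t)$, define the predictor and the feature kernel by
\begin{equation}\label{eq:observables}
\hat f_t(\bx)=\ip{C_t}{S_{\theta_t}(\bx)},\qquad
\cK_t(\bx,\bx')=\ip{S_{\theta_t}(\bx)}{S_{\theta_t}(\bx')}.
\end{equation}
With $r_t=\nabla\ell(\hat f_t(\bX_0),Y_0)$, the limit equation is
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot C_t&=-\E\big[S_{\theta_t}(\bX_0)\,r_t\big],& C_0&=c,\\
\dot\Theta_t&=-\lambda\Theta_t-\E\big[\psi(r_t\cdot C_t)\,\sigma'(h_{\theta_t}(\bX_0))\otimes\xi_{\theta_t}(\bX_0)\big],\quad& \Theta_0&=0.
\end{aligned}
\end{equation}
Here $\E$ averages over the data only.

Define $\hat f^N_t$ and $\cK^N_t$ by \eqref{eq:fixed}--\eqref{eq:observables} in $\R^N$, using $G$ and the parameters after $\lfloor t/\eps\rfloor$ updates. Under \eqref{eq:contract} below, they are well defined with probability tending to one.

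\begin{theorem}[Feature-learning limit]\label{thm:limit}
Let the data be stationary and ergodic, let $L=\infty$ and $T<\infty$, and assume
\begin{equation}\label{eq:contract}
2g+\Gamma\min(T,1/\lambda)<1 .
\end{equation}
Then \eqref{eq:fixed}--\eqref{eq:ode} has a unique solution on $[0,T]$. For any $\eps_N\to0$ and $K=\lfloor T/\eps\rfloor$, we have in probability
\begin{gather}
\sup_{t\le T}\ \sup_{\bx,\bx'}\Big(|\hat f^N_t(\bx)-\hat f_t(\bx)|+|\cK^N_t(\bx,\bx')-\cK_t(\bx,\bx')|\Big)\to0,\label{eq:conv1}\\
\frac1K\sum_{k=1}^K|\hat Y_k-\hat f_{k\eps}(\bX_k)|\to0.\label{eq:conv2}
\end{gather}
\end{theorem}

\begin{proof}
See Section \ref{S:limit}.
\end{proof}

The hidden layer moves in this limit. For instance, take $\sigma=\tanh$ and Example \ref{ex:sq} with $m=1$ and $Y_0>0$. Then $\hat f_0=0$, and the initial velocity of the bias is $\dot V_0=\E[\psi(Y_0c)\sigma'(h_{\theta_0}(\bX_0))]$, which is nonzero almost everywhere on $\Omega$.

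\subsection{The limit RNN is globally optimal}\label{SS:odeopt}

Let $\cL(t)=\E\,\ell(\hat f_t(\bX_0),Y_0)$. By definition, $\cL(t)\ge\ell^*$.

\begin{theorem}\label{thm:limitopt}
Let the data be stationary and ergodic, and assume $2g+\Gamma/\lambda<1$. Then the solution of \eqref{eq:ode} exists for all $t\ge0$, and
\[
\lim_{T\to\infty}\frac1T\int_0^T\big(\cL(t)-\ell^*\big)\,dt=0 .
\]
\end{theorem}

\begin{proof}
See Subsection \ref{SS:final}.
\end{proof}

\section{Proof of the Result on the RNN Memory Layer}\label{S:memory}

In this section the data are deterministic and may depend on $N$. Convergence for every such choice implies the uniformity asserted in Theorem \ref{thm:memory}.

We use the following bound \cite[Theorem II.13]{DS}. If $Z$ is an $n_1\times n_2$ matrix of independent standard Gaussians, then
\begin{equation}\label{eq:DS}
\Prob\big(\|Z\|_\op>\sqrt{n_1}+\sqrt{n_2}+s\big)\le e^{-s^2/2},\qquad s>0.
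\end{equation}
Consequently, for each $G_0>2$, the event
\begin{equation}\label{eq:event}
\mathcal E_N=\Big\{\|G\|_\op\le G_0,\ \ \sup_{x\in\Ball}\|Wx\|\le2,\ \ \|c\|\le2\sqrt m\Big\}
\end{equation}
has probability tending to one.

\subsection{Revealing the recurrent matrix}

\begin{definition}
A \emph{frame} of deterministic length $n\le N$ is a sequence of random vectors $e_1,\dots,e_n\in\R^N$, orthonormal for $\ip\cdot\cdot$, such that each $e_j$ is $\cF_{j-1}$-measurable. Here $\cF_j$ is generated by $(W,b,c)$ and $Ge_1,\dots,Ge_j$. A random object is \emph{known} to the frame if it is $\cF_n$-measurable.
\end{definition}

\begin{lemma}\label{lem:frames}
Frames have the following properties.
\begin{enumerate}
\item The $N\times n$ matrix with columns $Ge_1,\dots,Ge_n$ has independent standard Gaussian entries and is independent of $(W,b,c)$.
\item If $v\in\R^N$ is known and $n<N$, the frame can be extended by one vector so that its span contains $v$. The vector $Gv$ is then known.
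\item Given frames of lengths $n$ and $n'$ with $n+n'\le N$, the first can be extended to length $n+n'$ so that its span contains the second. Everything known to the second is known to the extension.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{A:frames}.
\end{proof}

\subsection{The memory states stay near a small subspace}

\begin{definition}
A sequence of runs of \eqref{eq:net}, indexed by $N$, is \emph{thin} if for every $\rho>0$ there are frames of length $o(N)$ such that, with probability tending to one, each of $S_1,\dots,S_K$ is within distance $\rho$ of their span.
\end{definition}

\begin{lemma}\label{lem:thin}
In both regimes, the runs of Algorithm \ref{alg} are thin.
\end{lemma}

\begin{proof}
\emph{Regime (A).} The state $S_k$ is a function of $(W,b,c)$ and $GS_1,\dots,GS_{k-1}$. Applying Lemma \ref{lem:frames}(2) $K$ times gives a frame of length $K=o(N)$ whose span contains all the states.

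\emph{Regime (B).} We construct a frame whose length does not depend on $N$. Choose $G_0>2$, and put $\gamma=gG_0$. If $g<1/2$, choose $G_0$ so that $\gamma<1$. All estimates are made on $\mathcal E_N$, for $N$ large enough that $\eps K\le T+1$. Let $y_k=(r_k\cdot C^i_k)_{i\le N}$. By Lemma \ref{lem:apriori}, there is a constant $H\ge1$ that bounds $\|S_k\|$, $\|z_k\|$ and $\|y_k\|$ for all $k\le K$.

Fix a mesh $\alpha\in(0,1)$. We define successive extensions of a frame, with spans $E_0\subset E_1\subset\cdots$. Let $E_0$ contain the $m$ columns of $c$. Given $E_j$, take a finite $\alpha$-net of its ball of radius $H$, with deterministic coordinates in the frame. For $s,z,y$ in this net and $x$ in a fixed finite $\alpha$-net of $\Ball$, the vectors
\[
\sigma(h')\quad\text{and}\quad\psi(y)\sigma'(h'),\qquad\text{where }h'=gGs+Wx+b+z,
\]
are known. Extend the frame so that its span $E_{j+1}$ contains all of them. For each $j$, the length does not depend on $N$.

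Let $d_j$ denote the distance to $E_j$, which is non-increasing in $j$. Choose $s,z,y$ within $\alpha$ of the projections of $\bar S_{k-1},z_k,y_k$ onto $E_j$, and choose $x$ within $\alpha$ of $X_k$. Then
\[
\|h_k-h'\|\le\omega_{j,k}:=\gamma\,d_j(\bar S_{k-1})+d_j(z_k)+(\gamma+3)\alpha,
\]
and hence
\begin{equation}\label{eq:onestep}
d_{j+1}(S_k)\le\omega_{j,k},\qquad d_{j+1}(\delta_k)\le d_j(y_k)+\alpha+\Gamma\omega_{j,k}.
\end{equation}

Put $D_j(k)=\max_{l\le k}\big(d_j(y_l)+d_j(z_l)\big)$. If $L<\infty$, let $n=L$. Otherwise $\gamma<1$, and we choose $n$ with $\gamma^n\le\alpha$. Iterate the first inequality in \eqref{eq:onestep} backwards in time, stopping after $n$ steps or on reaching age one. This gives
\begin{equation}\label{eq:statesnear}
d_{j+n}(S_l)\le\sC\,(D_j(k)+\alpha)\qquad\text{for }l\le k.
\end{equation}
Here and in the rest of the proof, $\sC$ does not depend on $N$, $j$, $k$ or $\alpha$. The second inequality in \eqref{eq:onestep} now gives $d_{j+n+1}(\delta_k)\le\sC(D_j(k)+\alpha)$.

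By \eqref{eq:sums}, the vectors $y_k-r_k\cdot c$ and $z_k$ are linear combinations of the $S_l$ and $\delta_l$ with $l<k$, with coefficients at most $4\eps$ in absolute value. Also $r_k\cdot c\in E_0$. Therefore
\[
D_{j+n+1}(k)\le\sC\eps\sum_{l<k}\big(D_j(l)+\alpha\big).
\]
Starting from $D_0\le2H$, induction on $\nu$ yields
\[
D_{\nu(n+1)}(k)\le2H\frac{(\sC\eps k)^\nu}{\nu!}+\alpha\sum_{i=1}^{\nu}\frac{(\sC\eps k)^i}{i!}.
\]
Since $\eps k\le T+1$, the right side is as small as we wish for $\nu$ large and $\alpha$ small. By \eqref{eq:statesnear}, all the states are then within $\rho$ of $E_{\nu(n+1)+n}$.
\end{proof}

This argument bounds the distance to a subspace and never compares two trajectories. For that reason it needs no stability of the trained feedback.

\subsection{Passing information through one time step}

\begin{definition}
A continuous function $f:\Ball^p\to\R$ is \emph{readable} if for every $\eta>0$ there are constants $Q,n$ and, for each large $N$, a frame of length $n$ and a known vector $u$ in its span, such that $\|u\|\le Q$ and the following holds. For every thin sequence of runs with $|z^i_k|\le R$,
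\[
\Prob\Big(|\ip u{S_k}-f_k|\le\eta\ \text{ for all }k\le K\text{ with }a_k\ge p\Big)\longrightarrow1 .
\]
The constants, the frame and $u$ must not depend on the data or on the runs.
\end{definition}

By Lemma \ref{lem:frames}(3), the readable functions form a linear subspace of $C(\Ball^p)$. This subspace is clearly closed.

\begin{lemma}\label{lem:step}
Let $\varphi$ be readable on $\Ball^{p-1}$ if $p\ge2$, and let $\varphi=0$ if $p=1$. Let $w\in\R^d$, and put
\[
F(x_0,\dots,x_{1-p})=w\cdot x_0+\varphi(x_{-1},\dots,x_{1-p}).
\]
Then $\chi\circ F$ is readable for every locally Lipschitz $\chi:\R\to\R$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Take $Q$, $n$, a frame and a vector $u$ that read $\varphi$ with accuracy $\eta/2$. If $p=1$, take $n=0$ and $u=0$. Let $\hat u\in\R^n$ be the coordinates of $u$ in the frame, so that $|\hat u|\le Q$. Let $Z^i=((Ge_j)^i)_{j\le n}\in\R^n$.

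\emph{Step 1: a group of units for each threshold.} Fix $t\in\R$ and put $R_1=R+3+4g$. Choose $\Lambda$ so large that
\begin{equation}\label{eq:Lambda}
\frac{8R_1}{\Lambda\eta}\le\frac\eta2,\qquad
|\sigma(\pm h)-\sigma_\pm|\le\frac\eta2\quad\text{for all }h\ge\frac{\Lambda\eta}4 .
\end{equation}
Define the known set
\[
A=\big\{i:\ |gZ^i-\Lambda\hat u|\le1,\ \ |W^i-\Lambda w|\le1,\ \ |b^i+\Lambda t|\le1\big\}.
\]
The vector $\hat u$ is random. To bound $|A|$ from below, cover the ball of radius $\Lambda Q$ in $\R^n$ by finitely many deterministic balls of radius $1/2$. The first condition holds whenever $gZ^i$ lies in a ball of the cover that contains $\Lambda\hat u$. By Lemma \ref{lem:frames}(1), the triples $(Z^i,W^i,b^i)$ are i.i.d.\ standard Gaussian. Apply the law of large numbers to each ball of the cover, together with the conditions on $W^i$ and $b^i$. Since $g>0$, we obtain a constant $q>0$ with $\Prob(|A|\ge qN)\to1$.

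Set $u^t=(N/|A|)\mathbf 1_A$ when $|A|\ge qN$, and $u^t=0$ otherwise. This vector is known, it satisfies $\|u^t\|\le q^{-1/2}$, and $|\ip{u^t}{S_k}|\le1$ for all $k$. Nothing so far depends on the runs.

\emph{Step 2: the input to the group.} Consider a thin sequence of runs, and put $\rho=\sqrt q/3$. By Lemma \ref{lem:frames}(3), we may extend $e_1,\dots,e_n$ by $n'=o(N)$ vectors so that, with probability tending to one, for all $k\le K$,
\[
\bar S_{k-1}=\sum_{j\le n}s_je_j+\sum_{j\le n'}s'_je_{n+j}+S^\perp,\qquad |s|,|s'|\le1,\quad\|S^\perp\|\le\rho .
\]
Here $s$, $s'$ and $S^\perp$ depend on $k$, and $\hat u\cdot s=\ip u{\bar S_{k-1}}$.

Let $Z'$ be the matrix with columns $Ge_{n+1},\dots,Ge_{n+n'}$. By Lemma \ref{lem:frames}(1), it is standard Gaussian and independent of $\cF_n$, hence of $A$. Apply \eqref{eq:DS} conditionally on $A$. With probability tending to one, the submatrix of $Z'$ with rows in $A$ has operator norm at most $2\sqrt{|A|}+\sqrt{n'}\le3\sqrt{|A|}$. We may also assume $\|G\|_\op\le3$. By the Cauchy--Schwarz inequality, simultaneously for all $k\le K$,
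\begin{equation}\label{eq:noise}
\frac1{|A|}\sum_{i\in A}|(Z's')^i|\le3,\qquad
\frac1{|A|}\sum_{i\in A}|(GS^\perp)^i|\le\frac{3\rho}{\sqrt q}=1 .
\end{equation}

Put $\tau_k=\ip u{\bar S_{k-1}}+w\cdot X_k-t$. By \eqref{eq:net},
\begin{align*}
h^i_k-\Lambda\tau_k={}&(gZ^i-\Lambda\hat u)\cdot s+(W^i-\Lambda w)\cdot X_k+(b^i+\Lambda t)\\
&+z^i_k+g(Z's')^i+g(GS^\perp)^i .
\end{align*}
For $i\in A$, each of the first three terms is at most one in absolute value. Together with $|z^i_k|\le R$ and \eqref{eq:noise}, this gives
\begin{equation}\label{eq:key}
\max_{k\le K}\ \frac1{|A|}\sum_{i\in A}|h^i_k-\Lambda\tau_k|\le R_1 .
\end{equation}
The constant $R_1$ does not depend on $q$ or $\Lambda$. This is what allowed us to choose $\Lambda$ first.

\emph{Step 3: the group detects the threshold.} By the choice of $u$, with probability tending to one we have $|\tau_k-(F_k-t)|\le\eta/2$ for all $k\le K$ with $a_k\ge p$. For such $k$, suppose that $F_k-t\ge\eta$. Then $\tau_k\ge\eta/2$. By \eqref{eq:key} and Markov's inequality, $h^i_k\ge\Lambda\eta/4$ for all but a fraction $4R_1/(\Lambda\eta)$ of $A$. The case $F_k-t\le-\eta$ is symmetric. From \eqref{eq:Lambda} we conclude that
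\begin{equation}\label{eq:threshold}
|\ip{u^t}{S_k}-\sigma_\pm|\le\eta\qquad\text{whenever }a_k\ge p\text{ and }\pm(F_k-t)\ge\eta .
\end{equation}

\emph{Step 4: summing over thresholds.} Let $M=\sup|F|$ and $t_j=-M-1+2\eta j$ for $0\le j\le J$, where $J$ is the first index with $t_J\ge M+1$. Put
\[
v_j=\frac{u^{t_j}-u^{t_J}}{\sigma_+-\sigma_-},\qquad
u'=\chi(t_0)v_0+\sum_{j=1}^J\big(\chi(t_j)-\chi(t_{j-1})\big)v_j .
\]
With probability tending to one, \eqref{eq:threshold} holds for all $J+1$ thresholds. Then, for $a_k\ge p$, the number $\ip{v_j}{S_k}$ is within $O(\eta)$ of $\mathbf 1\{F_k>t_j\}$, except for at most one index $j\ge1$, for which it is $O(1)$. The increments of $\chi$ are $O(\eta)$, and their absolute values sum to $O(1)$. Hence $|\ip{u'}{S_k}-\chi(F_k)|=O(\eta)$, with constants depending only on $M$, $\chi$ and $\sigma$.

The vector $u'$ is known to the original frame, and its norm is bounded by a constant that does not depend on $N$ or on the runs. One extension of that frame puts $u'$ in its span. Since $\eta$ was arbitrary, $\chi\circ F$ is readable.
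\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
Lemma \ref{lem:step} with $\chi(x)=x$ shows, by induction on $p$, that every linear function on $\Ball^p$ is readable. With $\chi=\exp$, it shows that the exponential of every linear function is readable. These exponentials span an algebra that contains the constants and separates points. By the Stone--Weierstrass theorem, every continuous function on $\Ball^p$ is readable. Apply this to each coordinate of $f$, with accuracy $\eta/\sqrt m$. Lemmas \ref{lem:apriori} and \ref{lem:thin} show that the conclusion applies to Algorithm \ref{alg}.
\end{proof}

\section{Proof of Global Optimality}\label{S:opt}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Take $u$ and $Q$ from Theorem \ref{thm:memory}, with accuracy $\eta/2$. Since $|r_k|\le2$ and $\|S_k\|\le1$, the update of the readout gives
\[
\|C_{k+1}-u\|^2\le\|C_k-u\|^2-2\eps\,r_k\cdot\big(\hat Y_k-\ip u{S_k}\big)+4\eps^2 .
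\]
Summing over $k$ and using convexity of the loss, we obtain
\begin{equation}\label{eq:ogd}
\frac1K\sum_{k=1}^K\Big(\ell(\hat Y_k,Y_k)-\ell(\ip u{S_k},Y_k)\Big)\le\frac{\|c-u\|^2}{2\eps K}+2\eps .
\end{equation}
This holds for every realisation, so the dependence of $S_k$ on earlier values of the readout causes no difficulty.

Let $\mathcal B$ be the complement of the event in Theorem \ref{thm:memory}. At most $p(1+K/L)$ indices $k\le K$ have $a_k<p$. The loss is $2$-Lipschitz and $|\ip u{S_k}|\le Q$, so
\begin{multline*}
\frac1K\sum_{k=1}^K\Big(\ell(\ip u{S_k},Y_k)-\ell(f_k,Y_k)\Big)\\
\le\eta+2(Q+\|f\|_\infty)\Big(\mathbf 1_{\mathcal B}+\frac pK+\frac pL\Big).
\end{multline*}
Add this to \eqref{eq:ogd}, and take positive parts and expectations. We have $\E\|c-u\|^2\le2m+2Q^2$ and $K\to\infty$. Moreover, $\Prob(\mathcal B)\to0$ uniformly in the data. The theorem follows with $Q'=m+Q^2+2p(Q+\|f\|_\infty)$.
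\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bayes}]
The infimum defining $\ell^*$ may be restricted to bounded functions. Indeed, $\ell(0,\cdot)$ is bounded, so replacing $f$ by $f\mathbf 1\{|f|\le n\}$ increases its risk by at most $o(1)$ as $n\to\infty$. A bounded measurable function of $\bX_0$ is an $L^1$ limit of continuous functions of finitely many coordinates. As the loss is Lipschitz, some continuous $f$ on some $\Ball^p$ has risk at most $\ell^*+\eta/2$. Apply Theorem \ref{thm:regret} to this $f$, with accuracy $\eta/2$, conditionally on the data. Stationarity gives \eqref{eq:bayes}. When $T=L=\infty$, let $\eta\to0$.

For (1), Gibbs' inequality shows that no function of $(Y_j)_{j<k}$ and of independent randomness has expected loss below the entropy rate. This applies to $\hat Y_k$. The logits $\log(\Prob(Y_0=y\mid\bX_0)+\alpha)$, $y\in\cY$, approach the entropy rate as $\alpha\downarrow0$, so it equals $\ell^*$.

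For (2), Example \ref{ex:sq} gives $\ell^*\le\frac12\E|\pi_0-Y_0|^2$ and $\frac12|\Pi\hat Y_k-Y_k|^2\le\ell(\hat Y_k,Y_k)$. This proves the first claim. Under the additional hypothesis, $Y_k-\pi_k$ is orthogonal to $\Pi\hat Y_k-\pi_k$, and the second claim follows.
\end{proof}

\section{Proof of Convergence to the Limit Equation}\label{S:limit}

The proof of Theorem \ref{thm:limit} has four steps.
\begin{enumerate}
\item In Subsection \ref{SS:wp} we prove Lipschitz bounds that do not depend on the width, and deduce well-posedness.
\item In Subsection \ref{SS:avg} we approximate both the algorithm and the limit equation by one finite scheme, using the averaging method of stochastic approximation \cite{BMP}.
\item In Subsection \ref{SS:finite} we let $N\to\infty$ in that scheme.
\item In Subsection \ref{SS:final} we combine the estimates, and also prove Theorem \ref{thm:limitopt}.
\end{enumerate}

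Put $\kappa=\Gamma\min(T,1/\lambda)$. By \eqref{eq:contract}, we can choose $G_0>2$ such that $\gamma:=gG_0+\kappa<1$. The first two steps apply both to $(\sH,\cG)$ and, on the event $\mathcal E_N$, to $(\R^N,G)$. We write $G$ for either operator, and give $\Theta$ and $B$ the Hilbert--Schmidt norm. Constants $\sC$, and those implicit in $O(\cdot)$, may depend on $T$ but not on $N$, $\eps$ or the mesh $\alpha$ below. We write $o_{\Prob}(1)$ for a term that tends to zero in probability as $N\to\infty$ with $\alpha$ fixed.

\subsection{Well-posedness of the limit equation}\label{SS:wp}

Consider the closed convex set
\[
\mathcal D=\big\{\theta:\ \|B\|\le\kappa,\ \ \|\Theta\|\le\sqrt3\kappa,\ \ \|C\|\le2\sqrt m+2T\big\}.
\]
For $\theta\in\mathcal D$, $\|s\|\le1$, $x\in\Ball$ and $y\in\cY$, define
\begin{gather*}
\xi=(s,x,1),\qquad h=gGs+Wx+b+\Theta\xi,\qquad \Phi_\theta(s,x)=\sigma(h),\\
r=\nabla\ell(\ip C{\sigma(h)},y),\qquad\delta=\psi(r\cdot C)\sigma'(h),\\
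\mathsf F(\theta,s,x,y)=-\big(\sigma(h)r,\ \delta\otimes\xi+\lambda\Theta\big).
\end{gather*}
Marking a second set of arguments by tildes, we have
\begin{equation}\label{eq:lip}
\begin{aligned}
\|h-\tilde h\|&\le\gamma\|s-\tilde s\|+\sC\big(\|\theta-\tilde\theta\|+|x-\tilde x|\big),\\
|r-\tilde r|&\le\|C-\tilde C\|+\sC\|h-\tilde h\|+|y-\tilde y|,\\
\|\delta-\tilde\delta\|&\le2\|C-\tilde C\|+\sC|r-\tilde r|+\Gamma\|h-\tilde h\|.
\end{aligned}
\end{equation}
Thus $\mathsf F$ is bounded and Lipschitz, and $\Phi_\theta(\cdot,x)$ is a $\gamma$-contraction of the unit ball.

Let $S^n_\theta(\bx)$ be the result of applying $\Phi_\theta$ along $x_{1-n},\dots,x_0$, starting from zero. By the contraction principle, \eqref{eq:fixed} has a unique solution, and $\|S^n_\theta(\bx)-S_\theta(\bx)\|\le\gamma^n$. By \eqref{eq:lip}, both $S^n_\theta$ and $S_\theta$ are Lipschitz in $\theta$, and in $\bx$ for the supremum norm, uniformly in $n$. Equation \eqref{eq:ode} reads
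\[
\dot\theta_t=\bar{\mathsf F}(\theta_t),\qquad\bar{\mathsf F}(\theta)=\E\,\mathsf F(\theta,S_\theta(\bX_{-1}),X_0,Y_0),
\]
and $\bar{\mathsf F}$ is Lipschitz on $\mathcal D$.

Extend $\bar{\mathsf F}$ to all $\theta$ by evaluating every term except $\lambda\Theta$ at the projection of $\theta$ onto $\mathcal D$. The extended equation has a unique global solution. Apart from the decay, the velocities of $B$, $\Theta$ and $C$ have norms at most $\Gamma$, $\sqrt3\Gamma$ and $2$. Hence this solution, and any solution of \eqref{eq:ode}, stays in $\mathcal D$ up to time $T$. This proves existence and uniqueness. The same bounds keep Algorithm \ref{alg} in $\mathcal D$ up to time $T$, and likewise the Euler scheme below.

\subsection{Reduction to a finite scheme}\label{SS:avg}

Write $\theta^N_k=(C_k,\Theta_k)$ for the iterates of the algorithm. They satisfy
\[
\theta^N_{k+1}=\theta^N_k+\eps\,\mathsf F(\theta^N_k,\bar S_{k-1},X_k,Y_k),
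\]
so they move by $O(\eps)$ per step. The error $\|\bar S_{k-1}-S_{\theta^N_k}(\bX_{k-1})\|$ is at most one for $k=1$. At each step it is multiplied by at most $\gamma$ and increased by $O(\eps)$. Therefore
\begin{equation}\label{eq:track}
\|\bar S_{k-1}-S_{\theta^N_k}(\bX_{k-1})\|\le\gamma^{k-1}+\sC\eps .
\end{equation}

Fix $\alpha>0$. Choose $n$ with $\gamma^n\le\alpha$, and choose an integer $J$ with $\Delta:=T/J\le\min(\alpha,1/\lambda)$. Round each entry of the window $(X_k,\dots,X_{k-n},Y_k)$ to a finite $\alpha$-net of $\Ball$ or $\cY$. The rounded windows form a stationary ergodic sequence with finitely many values. Let $\nu$ be their law, and define
\begin{equation}\label{eq:euler}
\begin{gathered}
\mathsf F^\alpha(\theta)=\int\mathsf F\big(\theta,S^n_\theta(x_{-1},\dots,x_{-n}),x_0,y\big)\,d\nu,\\
\vartheta_{j+1}=\vartheta_j+\Delta\,\mathsf F^\alpha(\vartheta_j),\qquad\vartheta_0=(c,0).
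\end{gathered}
\end{equation}
We write $\vartheta_j$ for this scheme in $\sH$ and $\vartheta^N_j$ for the scheme in $\R^N$.

\begin{lemma}\label{lem:avg}
Uniformly in $0\le j<J$ and $t\in[j\Delta,(j+1)\Delta]$,
\[
\|\theta_t-\vartheta_j\|\le\sC\alpha,\qquad
\|\theta^N_{\lfloor t/\eps\rfloor+1}-\vartheta^N_j\|\le\sC\alpha+o_{\Prob}(1).
\]
\end{lemma}

\begin{proof}
The field $\mathsf F^\alpha$ is bounded and Lipschitz uniformly in $\alpha$, and $\|\mathsf F^\alpha-\bar{\mathsf F}\|\le\sC\alpha$. The first estimate is thus the usual bound for an Euler scheme.

For the second, let $k_j=\lfloor j\Delta/\eps\rfloor+1$, and sum the updates over $k_j\le k<k_{j+1}$. In each term, replace $\bar S_{k-1}$ using \eqref{eq:track}, freeze the parameter at $\theta^N_{k_j}$, truncate the history and round the window. The total error is $O(\alpha\Delta)+O(\eps)$. The remaining sum depends on the data in the block only through the frequencies of the rounded windows. By stationarity and the ergodic theorem, these frequencies converge in probability to $\nu$. Since $\mathsf F$ is bounded, the resulting error is $o_{\Prob}(1)$ uniformly in the frozen parameter. Hence
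\[
\theta^N_{k_{j+1}}=\theta^N_{k_j}+\Delta\,\mathsf F^\alpha(\theta^N_{k_j})+O(\alpha\Delta)+o_{\Prob}(1).
\]
The number of blocks is fixed, and the parameter moves by $O(\Delta+\eps)$ within a block. The discrete Gr\"onwall inequality completes the proof.
\end{proof}

\subsection{Wide-network limit of the finite scheme}\label{SS:finite}

The next lemma is a special case of the master theorem of \cite{Yang}. We include a short proof.

\begin{lemma}\label{lem:program}
Let $\phi_1,\dots,\phi_n$ be Lipschitz functions. Define vectors in $\R^N$ by $v_j=\phi_j(W,b,c,Gv_1,\dots,Gv_{j-1})$, entry by entry. Define $v^\infty_j\in\sH$ in the same way, with $\cG$ in place of $G$. Then $\ip{v_i}{v_j}\to\ip{v^\infty_i}{v^\infty_j}$ in probability for all $i,j$.
\end{lemma}

\begin{proof}
Assume inductively that the Gram matrix $\Sigma^N$ of $v_1,\dots,v_{j-1}$ converges to its counterpart in $\sH$. By Lemma \ref{lem:frames}(2), these vectors lie in the span of a frame of length $j-1$. Let the rows of $\mathsf a$ be their coordinates. Then $\mathsf a\mathsf a^\top=\Sigma^N$, so $\mathsf a$ is bounded in probability. The values of $Gv_1,\dots,Gv_{j-1}$ at unit $l$ form the vector $\mathsf aZ^l$, where the $(W^l,b^l,c^l,Z^l)$ are i.i.d.\ standard Gaussian.

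For $i\le j$, let $\Psi_{ij}(\Sigma)$ be the expectation of $\phi_i\phi_j$ when the arguments after $(W,b,c)$ are drawn from an independent $\mathcal N(0,\Sigma)$ vector. This is a continuous function of $\Sigma$. For deterministic $\mathsf a$, the empirical average of $\phi_i\phi_j$ converges to $\Psi_{ij}(\mathsf a\mathsf a^\top)$. The convergence is uniform on bounded sets of matrices $\mathsf a$, because there the empirical averages have Lipschitz constants that are bounded in probability. Thus $\ip{v_i}{v_j}=\Psi_{ij}(\Sigma^N)+o_{\Prob}(1)$. The inner products in $\sH$ satisfy the same recursion without the error term.
\end{proof}

In \eqref{eq:euler}, each $\Theta$ is a finite sum of rank-one operators. The scheme therefore consists of finitely many operations of three kinds:
\begin{itemize}
\item multiplication by $G$;
\item the entrywise Lipschitz maps $h\mapsto\sigma(h)$ and $(y,h)\mapsto\psi(y)\sigma'(h)$;
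\item linear combinations whose coefficients are continuous functions of inner products of earlier vectors.
\end{itemize}
The same is true of the evaluation of $S^n_{\vartheta_j}$ on finitely many input windows.

Replace each coefficient by its value in the computation in $\sH$. This produces vectors of the form in Lemma \ref{lem:program}. By induction over the operations, each original vector differs from its replacement by $o_{\Prob}(1)$ in norm. Indeed, if this holds for the earlier vectors, then their inner products converge by Lemma \ref{lem:program}. The next coefficients therefore converge, and each operation preserves the approximation on $\mathcal E_N$. We conclude that all inner products formed in the finite scheme converge in probability to their values in $\sH$.

\subsection{Completing the proofs}\label{SS:final}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Well-posedness was shown in Subsection \ref{SS:wp}. In \eqref{eq:observables}, replace the parameter by the corresponding iterate of \eqref{eq:euler}, replace $S_\theta$ by $S^n_\theta$, and round the inputs. By Lemma \ref{lem:avg} and \eqref{eq:lip}, this changes $\hat f_t$, $\cK_t$, $\hat f^N_t$ and $\cK^N_t$ by at most $\sC\alpha+o_{\Prob}(1)$, uniformly in $t,\bx,\bx'$. Finitely many inner products remain, and they converge by Subsection \ref{SS:finite}. Letting $N\to\infty$ and then $\alpha\to0$ proves \eqref{eq:conv1}.

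By \eqref{eq:track}, we have $|\hat Y_k-\hat f^N_{(k-1)\eps}(\bX_k)|\le\sC(\gamma^k+\eps)$ on $\mathcal E_N$. Since $\hat f_t$ is Lipschitz in $t$, \eqref{eq:conv2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limitopt}]
Condition \eqref{eq:contract} holds for every $T$, so the solution is global. Fix $T<\infty$, and take $L=\infty$, $\eps=1/N$ and $K=\lfloor NT\rfloor$. Put
\[
A_N=\frac1K\sum_{k=1}^K\ell(\hat Y_k,Y_k),\qquad
A'_N=\frac1K\sum_{k=1}^K\ell(\hat f_{k\eps}(\bX_k),Y_k).
\]
The variable $(A'_N-A_N)_+$ is bounded uniformly in $N$, and it tends to zero in probability by \eqref{eq:conv2}. By stationarity, $\E A'_N$ is a Riemann sum for the continuous function $\cL$. Since $g<1/2$, we are in regime (B), and Corollary \ref{cor:bayes} gives
\[
\frac1T\int_0^T\cL(t)\,dt=\lim_{N\to\infty}\E A'_N\le\limsup_{N\to\infty}\E A_N\le\ell^*+\eta+\frac{Q'}T .
\]
The constant $Q'$ does not depend on $T$. Let $T\to\infty$ and then $\eta\to0$, and recall that $\cL\ge\ell^*$.
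\end{proof}

\appendix

\section{A-priori Bounds on the Parameters}\label{A:bounds}

We prove Lemma \ref{lem:apriori}. Summing the updates of $C$ gives the first identity in \eqref{eq:sums}. Each update changes $C^i$ by at most $2\eps$. Solving the linear recursion for $\Theta$ gives
\[
\Theta^i_k=-\eps\sum_{j<k}(1-\eps\lambda)^{k-1-j}\delta^i_j\,\xi_j ,
\]
and pairing with $\xi_k$ gives the second identity. Finally, $|\delta^i_j|\le\Gamma$, $|\xi_j\cdot\xi_k|\le3$ and $\eps\sum_{l\ge0}(1-\eps\lambda)^l=1/\lambda$. Hence $|z^i_k|\le3\Gamma/\lambda$.

\section{Gaussian Conditioning}\label{A:frames}

We prove Lemma \ref{lem:frames} by the method of \cite{Bolt,BM}.

(1) Let $P_j$ be the orthogonal projection onto the complement of $e_1,\dots,e_j$. We claim that, conditionally on $\cF_j$, the matrix $GP_j$ has the law of $G'P_j$, where $G'$ is an independent copy of $G$. This is clear for $j=0$. Suppose it holds for $j$. Conditionally on $\cF_j$, the vector $e_{j+1}$ is fixed, lies in the range of $P_j$, and has Euclidean norm $\sqrt N$. Therefore $Ge_{j+1}$ is conditionally $\mathcal N(0,I_N)$, and it is conditionally independent of $GP_{j+1}$. This proves the claim for $j+1$. It also shows that $Ge_{j+1}$ is standard Gaussian and independent of $\cF_j$, which gives (1).

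(2) If $P_nv\ne0$, take $e_{n+1}=P_nv/\|P_nv\|$. Otherwise apply the same formula to the first coordinate vector that is not in the span. In both cases $e_{n+1}$ is $\cF_n$-measurable, and $Gv=\sum_{j\le n+1}\ip v{e_j}Ge_j$ is $\cF_{n+1}$-measurable.

(3) Let $e'_1,\dots,e'_{n'}$ be the second frame. The vector $e'_j$ is known as soon as $Ge'_1,\dots,Ge'_{j-1}$ are known. Apply (2) to these vectors in order.

\end{document}
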